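# A Classification of Local Spectral Laws of Non-Hermitian Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the local eigenvalue statistics of matrix polynomials in independent Gaussian matrices, with no symmetry assumed. We consider an irreducible factor of the linearization at any point where its doubled matrix has positive density at zero. Symmetry axes and isolated symmetric points are included; spectral edges are not. The rescaled zeros of the factor converge. The limit is one of five Altland–Zirnbauer laws on a line, or belongs to one of ten families with at most six real parameters. The sixteen non-chiral Bernard–LeClair classes give special members of this list, and a version for regular reducible pencils covers the chiral classes at the origin. The parameters cannot all be removed: we exhibit a continuum of inequivalent local laws.

The symmetry classes of Dyson [2] and of Altland and Zirnbauer [3] matter because they predict the local laws of Hermitian spectra. Bernard and LeClair [1] listed 38 non-Hermitian classes. They pointed out that their list rests on a choice of rules: the symmetries are commuting involutions, implemented unitarily. Numerical work has since attached local laws to these classes, three at generic points [4] and others on the axes and at the origin [5]. Here we ask the converse question. If no symmetry is assumed, which local laws can occur?

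Bulk universality is known for matrices with independent entries [6], and finite-size joint densities are known for complex symmetric and self-dual matrices [7]. For non-Hermitian polynomials, the results of [8] concern the global law. Wigner–Dyson universality for polynomials is studied in [9]. The closest work we know is Vianna's [10]. It obtains the Ginibre process from $\det(A-zB)$, with $A,B$ independent, by combining the hard edge of $A$ with a Gaussian array. That model is the first row of our table. In an eigenvalue problem the coefficient of $z$ is not independent noise, and our main task is to show that it acts as if it were.

Several ideas in the proof are borrowed. Girko's Hermitization is used throughout. Gram matrices serve as integration variables, as in [11]. The link between resolvent corners, circular ensembles and local spectra comes from [12]. The picture of a perturbation acting on nearby levels as a random matrix is that of [13].

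## 1. What is being classified?

We have to fix (i) the ensembles, (ii) the meaning of symmetry, and (iii) the points of the spectrum.

*(i) The ensembles.* Let $X_1,\dots,X_n$ be independent real $N\times N$ matrices with $X_j^T=\tau_jX_j$, $\tau_j=\pm1$, and density proportional to $\exp(-\frac N4\mathrm{Tr}X_jX_j^T)$. Let $h$ be a square matrix of fixed size whose entries are complex noncommutative polynomials in the $X_j$. This includes all polynomials in GOE, GUE, GSE and Ginibre matrices, and the Gaussian ensembles of [1].

A *pencil* is an expression $L=a\otimes1+\sum a_j\otimes X_j$ with $a,a_j\in M_d(\mathbb C)$. We usually omit $\otimes$. The pencils $L$ and $uLv$, with $u,v\in GL_d(\mathbb C)$, are *equivalent*. We call $L$ *irreducible* if $a$ is invertible and the $a^{-1}a_j$ generate $M_d(\mathbb C)$. We call it *minimal* if $pL=Lp'$ forces $p=p'$ to be scalar. Irreducible pencils are minimal.

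Near every $z_0$ outside a finite set,
$$\det(h-z)=\det(h_0-z)^N\prod_\nu\det L_\nu(z).\tag1$$
Here $h_0$ is the constant term of $h$, the $L_\nu(z)$ are holomorphic families of pencils, and each $L_\nu(z_0)$ is irreducible. To see this, linearize $h-z$ as $a(z)+\sum a_jX_j$. Put the $a(z)^{-1}a_j$ in block triangular form over the algebraic closure of $\mathbb C(z)$, and apply Burnside's theorem to the diagonal blocks. We therefore study the zeros of $\det L(z)$ for a holomorphic family of pencils.

*(ii) The symmetries.* Regard the doubled matrix
$$\Omega(L)=\begin{pmatrix}0&L\\-L^\dagger&0\end{pmatrix}=\omega+\sum\omega_jX_j$$
as a real antisymmetric matrix on $\mathbb R^D\otimes\mathbb R^N$, with $D=4d$. Thus $\omega^T=-\omega$ and $\omega_j^T=-\tau_j\omega_j$. Define
$$\mathcal C=\{\beta\in M_D(\mathbb R):\ \Omega\beta=\alpha\Omega\text{ coefficientwise, for some }\alpha\}.$$
This algebra contains multiplication by $i$ and $\gamma_5=\mathrm{diag}(1,-1)$. It records all homomorphisms between $L,\bar L,L^T,L^\dagger$. These need not be unitary, and they are required at the single point $z_0$ only.

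*(iii) The points.* Write $\mathrm{Tr}_N$ for the partial trace over $\mathbb R^N$, and $\mathrm{tr}_N=\mathrm{Tr}_N/N$. For fixed $\eta>0$, asymptotic freeness gives $\mathrm{tr}_N(\eta+\Omega)^{-1}\to M(\eta)$ in probability. The limit is the unique solution with positive definite symmetric part [14] of the Dyson equation
$$M^{-1}=\eta+\omega+\mathcal S[M],\qquad \mathcal S[M]=\sum\omega_jM\omega_j^T.\tag2$$
We say that $L$ is *in the bulk* if $\liminf_{\eta\to0}\mathrm{tr}M(\eta)>0$.

We call $L$ *standard* if:

- (S1) it is almost surely invertible for all large $N$;
- (S2) $\mathcal C=\mathcal C_+\oplus\mathcal C_-$, where $\mathcal C_+$ commutes and $\mathcal C_-$ anticommutes with $\Omega$;
- (S3) $M(\eta)\to1+R$ as $\eta\to0$, with $R^T=-R$.

A pencil is *regular* if it is equivalent to a standard one.

## 2. The list of local laws.

Let $L(z_0)$ be standard. For $\beta=\beta_++\beta_-$ put $\hat\beta=\beta_+-\beta_-$. Call a matrix $T$ *twisted* if $T\beta=\hat\beta T$ for all $\beta\in\mathcal C$. Let $\mathbb V_N$ be the real vector space of complex $dN\times dN$ matrices whose double is twisted. Let $\mathbf G_N$ be the group of orthogonal maps of $\mathbb R^{DN}$ commuting with $\mathcal C$. It acts on complex matrices by conjugating their doubles.

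Let $\pi$ be the orthogonal projection of $M_D(\mathbb R)$ onto $\mathcal C$. For a real pencil $\mathcal F=f+\sum f_jX_j$ define
$$\langle\mathcal F\rangle=\pi\Big(f+\sum f_jY_j^\circ\Big),\qquad Y_j^\circ=\omega_j^TR+R\omega_j^T.$$
This will be the average of $\mathcal F$ over the modes of $\Omega$ near zero. The *drift* of the family at $z_0$ is $\langle\Omega(L'(z_0))\rangle$.

A *flat model* has three ingredients.

- $H$ is the standard Gaussian element of $\mathbb V_N$, scaled blockwise so that $\mathbb EHH^\dagger\to1$.
- $W$ is a centred Gaussian pencil, independent of $H$, with $\mathbf G_N$-invariant law.
- $\gamma$ is a $d\times d$ matrix such that $\gamma\otimes1$ is fixed by $\mathbf G_N$.

**Theorem 1.** *Let $L(z)$ be a holomorphic family, and let $L(z_0)$ be regular, brought to standard form. Put $s_N=\sqrt N$ if the drift vanishes and $s_N=N$ otherwise. Then*
$$\mu_N=\sum_{\det L(\lambda)=0}\delta_{s_N(\lambda-z_0)},$$
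*counted with multiplicity, converges in law in the vague topology. The limit equals the limit at $0$, on the same scale, of a flat model:*

*(a) $H+zW+z^2\gamma$, if the drift vanishes. Here $W\ne0$ unless $L'(z_0)=pL(z_0)+L(z_0)p'$ for constant matrices $p,p'$.*

*(b) $H+z\gamma$ with $\gamma\neq0$, otherwise.*

**Theorem 2.** *A direct sum of irreducible pencils, each in the bulk, is regular.*

**Theorem 3.** *In Theorem 1, let $L(z_0)$ be minimal. After a unitary equivalence, $\mathbb V_N$ is one of the ten spaces $\mathbb V$ below, and*
$$W=\lambda_1H_1+\lambda_2H_2+\lambda_3H_3+\lambda_4H_4,\qquad\lambda_i\in\mathbb C,$$
*with independent standard Gaussian elements $H_1,H_2\in\mathbb V$ and $H_3,H_4\in\mathbb V'$.*

| $L(z_0)$ equivalent to | $\mathbb V$ | $\mathbb V'$ | $\gamma$ | Parameters |
|---|---|---|---|---|
| none of $L^T,\bar L,L^\dagger$ | complex | $0$ | $0$ | 0 |
| $L^T$ | complex symmetric | complex antisymmetric | $0$ | 1 |
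| $L^T$ | complex antisymmetric | complex symmetric | $0$ | 1 |
| $\bar L$ | real | $0$ | $0$ | 1 |
| $\bar L$ | quaternionic | $0$ | $0$ | 1 |
| $L^\dagger$ | Hermitian | $0$ | scalar | 3 |
| all three | real symmetric | imaginary antisymmetric | scalar | 6 |
| all three | imaginary antisymmetric | real symmetric | scalar | 6 |
| all three | quaternionic Hermitian | $i\times$ quaternionic anti-Hermitian | scalar | 6 |
| all three | $i\times$ quaternionic anti-Hermitian | quaternionic Hermitian | scalar | 6 |

*The last column counts the real parameters of case (a), after removing rotation and scale. Case (b) occurs only in the last five rows. It gives the Altland–Zirnbauer laws A, AI, D, AII and C on a line.*

Together with (1), these theorems classify the local law of every bulk factor of every polynomial ensemble, at all but finitely many points. Factors without drift converge jointly, since Theorem 1 applies to their direct sum. A factor whose limiting doubled spectrum has a gap at zero has, with high probability, no zero near $z_0$, by strong convergence [15]. The remaining case, a spectral edge, is not treated.

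We do not claim that all parameter values give different laws. The next theorem shows, however, that no finite list can replace the table.

**Theorem 4.** *Let $H$ be a real Ginibre matrix of size $2N$, and $h_\theta=\mathrm{diag}(e^{i\theta}1_N,e^{-i\theta}1_N)H$. The eigenvalues of $\sqrt N h_\theta$ converge in law as a point process. For distinct $\theta\in[0,\pi/4]$, no map $w\mapsto\lambda w$ or $w\mapsto\lambda\bar w$ carries one limit to the other.*

## 3. Consequences of the Dyson equation.

Assume (S1) and (S2), and let $V(\eta)$ be the symmetric part of $M(\eta)$. The algebra $\mathcal C$ is closed under transposition. The matrix $V(\eta)$ commutes with it, and $M(\eta)-V(\eta)$ is twisted. Conjugation by $\Omega$ gives
$$\mathrm{tr}\,\beta=\mathrm{tr}\,\beta V(\eta)=0\qquad(\beta\in\mathcal C_-).\tag3$$
Hence $\mathcal C_+\perp\mathcal C_-$. Also $\beta$ and $\hat\beta$ have the same character, so there is a twisted orthogonal matrix $\iota$.

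If $1+R$ solves (2) at $\eta=0$, then so does $R-1$. We write $M_\pm=R\pm1$, and we have
$$\varrho:=\mathcal S[1]=(1-R^2)^{-1},\qquad\omega+\mathcal S[R]=-R\varrho.\tag4$$

**Lemma 5.** *(a) Suppose $\sum k_j^T\rho k_j=\rho>0$, $\sum k_j'k_j'^T=1$ and $T=\sum k_jTk_j'^T$. Then $k_jT=Tk_j'$.*

*(b) Let $M'$ solve (2) at $\eta=0$ and have definite symmetric part. If $T+M'\mathcal S[T]M_\pm=0$, then $T\in\mathcal C$.*

*Proof.* For (a), expanding gives $\sum\|\rho^{1/2}(k_jT-Tk_j')\|_2^2=0$. For (b), apply (a) with $k_j=M'\omega_j$ and $k_j'=M_\mp\omega_j$. Take for $\rho$ the symmetric part of $M'^{-1}$, up to sign. Every solution satisfies $M\omega=1+\sum\tau_j(M\omega_j)^2$. Therefore $M'\Omega T=TM_\mp\Omega$. ∎

*Proof of Theorem 2.* (S1) holds because $a$ is invertible. Being in the bulk is invariant under equivalence, which changes singular values by bounded factors. For irreducible $L$ we use the following remark twice. If $uLv$ has bounded coefficients and $|\det uav|\ge c$, then the $v^{-1}a^{-1}a_jv$ are bounded. Since the $a^{-1}a_j$ generate $M_d(\mathbb C)$, the condition number of $v$ is then bounded.

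*The condition (S2).* By the remark, $\|uav\|_2^2+\sum\|ua_jv\|_2^2$ attains its minimum on $SL_d\times SL_d$, as in [16]. Bring each summand to this minimum and rescale it. The first-order conditions say that $\mathcal T[T]=\omega T\omega^T+\mathcal S[T]$ is unital. If $\Omega\beta=\alpha\Omega$, then $\mathcal T[\beta]=\alpha$ and $\mathcal T[\alpha]=\beta$. By Lemma 5(a), $\beta+\alpha$ commutes and $\beta-\alpha$ anticommutes with $\Omega$.

*Bounds on $M(\eta)$.* Take one irreducible summand and $\eta\le1$. Put $V=V(\eta)$ and $\rho=\eta+\mathcal S[V]$. By (2), $O=V^{-1/2}M\rho^{1/2}$ is orthogonal. The matrices $\tilde\omega_j=\rho^{-1/2}\omega_jV^{1/2}$ satisfy $\sum\tilde\omega_j\tilde\omega_j^T\le1$. Moreover
$$\tilde\omega:=\rho^{-1/2}\omega V^{1/2}=O^T-\eta\rho^{-1/2}V^{1/2}+\sum\tau_j\tilde\omega_jO\tilde\omega_j$$
is bounded, because $\rho\ge\eta$ and $V\le1/\eta$.

By (2), the derivative in $\eta$ of $\log\det M+\frac12\mathrm{tr}M\mathcal S[M]$ is $-\mathrm{tr}M<0$. The trace $\mathrm{tr}M\mathcal S[M]=-\sum\tau_j\mathrm{tr}(O\tilde\omega_j)^2$ is bounded. Hence $\det M\ge c$, and so $|\det\tilde\omega|\ge c$.

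By the remark, both diagonal blocks of $V$ have bounded condition number. Their traces are equal, so $V\asymp\mathrm{tr}V$. Since $\tilde\omega^{\pm1}$ is bounded, $\rho\asymp\mathrm{tr}V$ as well. Thus $M$ is bounded, and in the bulk all its limit points have positive definite symmetric part.

*The condition (S3).* Take such a limit point for the direct sum, with symmetric part $V$. Replace $\Omega$ by $V^{1/2}\Omega V^{1/2}$. This preserves (S2) and produces a solution $1+R$ with $R$ twisted. Let $M'$ be any limit point of the new $M(\eta)$. Lemma 5(b) applies to $M'-M_+$, so $M'=R+\beta$ with $\beta\in\mathcal C$.

Now $\mathcal S[\beta]=\hat\beta\varrho$, so (2) and (4) give $\hat\beta\beta=1$. Twisted matrices are orthogonal to $\mathcal C_-$, so (3) gives $\beta\in\mathcal C_+$. Thus $\beta^2=1$. Since $\beta$ has positive symmetric part, $\beta=1$. ∎

*A manifold of critical points.* From now on $L(z_0)$ is standard. The $Y_j^\circ$ commute with $\mathcal C$, so $\langle\beta\mathcal F\beta'\rangle=\beta\langle\mathcal F\rangle\beta'$ and $\langle\mathcal F^T\rangle=\langle\mathcal F\rangle^T$.

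Consider tuples $\xi=(Q,Y_j)$ of real $D\times D$ matrices with $Q^T=Q$ and $Y_j^T=\tau_jY_j$. Put $Z_{\mathcal F}(\xi)=fQ+\sum f_jY_j$ and $Z=Z_\Omega$. For $Q>0$ define
$$\Psi=\tfrac12\log\frac{\det Q}{\det\mathcal S[Q]}-\tfrac14\sum\mathrm{tr}\,Q^{-1}Y_jQ^{-1}Y_j^T,\qquad\Theta=\Psi+\mathrm{tr}\,RQ^{-1}Z^T.$$
For symmetric $q\in\mathcal C$ let $\xi(q)=(q,qY_j^\circ)$, and write $\xi_1=\xi(1)$. Let $\mathcal U=\{\xi:\pi Q=0,\ Z=0\}$.

The orthogonal complement of the range of $Z$ is $\{P\in\mathcal C:P^T=\hat P\}$. For such $P$ the matrix $P^TR=RP$ is antisymmetric. Hence $R$ lies in the range of $Z$.

**Lemma 6.** *For $q>0$ we have $Z(\xi(q))=0$ and $d\Theta(\xi(q))=0$. The Hessian of $\Theta$ at $\xi_1$ is nondegenerate on $\mathcal U$.*

*Proof.* Consider the equations $Z=0$ and $d\Psi+\mathrm{tr}P^TdZ=0$, with multiplier $P$. Put $Q'=\mathcal S[Q]^{-1}-PQP^T$. Differentiation and substitution turn them into
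$$Q^{-1}Y_jQ^{-1}=\omega_j^TP-P^T\omega_j^T,$$
$$\omega=\mathcal S[QP^T]-\mathcal S[Q]P,\qquad Q^{-1}=\mathcal S[Q']+P^T\mathcal S[Q]P.$$
By (4) they hold at $\xi(q)$, with $P=Rq^{-1}$ and $Q'=\hat q^{-1}$. This proves the first claim. Multiplying out, the last two equations give
$$(\omega+\mathcal S[\mathbb M])\,\mathbb M=1,\qquad\mathbb M=\begin{pmatrix}-QP^T&Q\\Q'&PQ\end{pmatrix},\tag5$$
where $\mathcal S$ acts blockwise.

Let $(\dot Q,\dot Y)\in\mathcal U$ be a null vector. It is null on all of $\ker Z$, because the $\xi(q)$ are critical. So for some $\dot P$ the equations above, and hence (5), hold to first order. At $\xi_1$ the matrix $\mathbb M$ is conjugate to $\mathrm{diag}(M_+,M_-)$ by a scalar $2\times2$ matrix. Lemma 5(b) therefore puts all blocks of $\dot{\mathbb M}$ in $\mathcal C$. Hence $\dot Q=\pi\dot Q=0$. Finally $\dot Y=0$, since $\Psi$ is strictly concave in $Y$. ∎

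## 4. Modes near zero.

Put $K=N\eta$. The *double limit* means $N\to\infty$ followed by $K\to\infty$. To establish a double limit it suffices to treat every sequence with $K\to\infty$ and $K\le\log N$. The event $\max\|X_j\|\le3$ has probability tending to one, and norm estimates are made on it.

A real pencil $\mathcal V=N^{-1/2}\mathcal E+N^{-1}\mathcal E'$ is *admissible* if $\mathcal E,\mathcal E'$ have bounded coefficients, $\langle\mathcal E\rangle=0$, and $\det(\eta+\Omega+\mathcal V)>0$ for all $X$. The last condition is automatic for antisymmetric $\mathcal V$.

Let $b$ be an independent standard Gaussian vector, and regard
$$\Phi=\sqrt{\eta/N}\,(\eta+\Omega+\mathcal V)^{-1}b$$
as a $D\times N$ matrix. Put $\xi=(\Phi\Phi^T,\Phi X_j^T\Phi^T)$, so that $Z_{\mathcal F}(\xi)=(\mathcal F\Phi)\Phi^T$. For $\langle\mathcal F\rangle=0$ put $\zeta_{\mathcal F}=\sqrt N\,\mathrm{tr}Z_{\mathcal F}(\xi)$. Write $\tilde Z=Z_{\Omega+\mathcal V}$.

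The following proposition also applies to direct sums of copies of $\pm\Omega$, which are again standard.

**Proposition 7.** *There is $\delta>0$ such that the following holds for admissible $\mathcal V$, large $K$ and small $\eta$. Let $\mathcal B=\{|\xi-\xi_1|\le\delta\}$. There are affine coordinates $y$ for $\xi$ such that:*

*(a) $\mathbb P(\mathcal B,\ |y|\ge t)\le Ce^{CK\eta-ct^2}$.*

*(b) On $\mathcal B$, $|\xi-\xi_1|\le CK^{-1/2}(1+|y|)+C\eta$. If $K\le\log N$, then also $|\tilde Z/\eta+R|\le CK^{-1/2}(1+|y|)$ and $|\zeta_{\mathcal F}|\le C(1+|y|)$.*

*(c) Let $\mathcal E$ be fixed, $K\to\infty$, $K\le\log N$ and $\mathbb P(\mathcal B)\to1$. Then every limit law of $\zeta_{\mathcal F}-\mathsf m(\mathcal F,\mathcal E)$ is the Gaussian law $N(0,\sigma_{\mathcal F}^2)$ multiplied by a polynomial. Here $\mathsf m$ is bilinear. Neither $\sigma_{\mathcal F}$ nor the bound on the degree depends on $\mathcal E$.*

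*Proof. The density.* Relative to the law of $X$ and Lebesgue measure in $\Phi$, the joint density is proportional to
$$\det(\eta+\Omega+\mathcal V)\exp\Big(-\frac N{2\eta}|(\eta+\Omega+\mathcal V)\Phi|^2\Big).$$
Use the basis of $\mathbb R^N$ formed by the rows of $\Phi$ and an orthonormal basis of their complement. In it,
$$X_j^T=\begin{pmatrix}Y_jQ^{-1}&x_j\\ \tau_jx_j^TQ^{-1}&X_j'\end{pmatrix}.$$
Under the law of $X$ the blocks $Y_j,x_j,X_j'$ are independent, and the columns of $x_j$ have covariance $Q/N$. Let $\tilde\omega_j$ and $\tilde{\mathcal S}$ now refer to $\Omega+\mathcal V$. The squared norm in the exponent equals
$$\mathrm{tr}(\eta Q+\tilde Z)Q^{-1}(\eta Q+\tilde Z)^T+\Big|\sum\tilde\omega_jx_j\Big|^2.$$

The determinant has degree at most $2D^2$ in the entries of the first three blocks. Integrate out $x_j$ and $X_j'$. We obtain $\det(\eta+\tilde{\mathcal S}[Q])^{-(N-D)/2}$ times a polynomial of bounded degree in $Y$, $Q^{\pm1}$ and $(\eta+\tilde{\mathcal S}[Q])^{-1}$. The Jacobians contribute $(\det Q)^{N/2}$ times a fixed power of $\det Q$. After clearing denominators, the density of $\xi$ is $p_N(\xi)e^{-\mathcal A(\xi)}$, where $p_N\ge0$ is a polynomial of bounded degree. We never need to compute $p_N$.

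Completing the square in $\tilde Z$ and expanding, we find on $\mathcal B$
$$\begin{aligned}\mathcal A={}&-N\Theta-\sqrt N\Lambda+\tfrac K2U+\frac N{2\eta}\mathrm{tr}(\tilde Z+\eta R)Q^{-1}(\tilde Z+\eta R)^T\\&+\Lambda_N+O(K\eta+\sqrt{K\eta}).\end{aligned}\tag6$$
Here $\Lambda_N$ is uniformly bounded and Lipschitz. With $e_j$ the coefficients of $\mathcal E$,
$$U=\mathrm{tr}\big(Q+\mathcal S[Q]^{-1}-RQ^{-1}R^T\big),$$
$$\Lambda=\mathrm{tr}\Big(RQ^{-1}Z_{\mathcal E}^T-Z_{\mathcal E}-\mathcal S[Q]^{-1}\sum e_jQ\omega_j^T\Big).$$
We have $\mathcal S[q]=\hat q\varrho$ and $Z_{\mathcal E}(\xi(q))=Z_{\mathcal E}(\xi_1)q$. It follows that $U(\xi(q))=\mathrm{tr}(q+q^{-1})$, that $\pi Z_{\mathcal E}(\xi(q))=0$, and that $\Lambda(\xi(q))$ is constant.

*The sign of the Hessian.* Take $\mathcal V=0$ and fix $\eta$. Gaussian integration by parts gives $\mathrm{tr}_NX_j(\eta+\Omega)^{-1}\to M\omega_j^TM$. Hence $\xi$ converges in probability to a point, and by (S3) this point tends to $\xi_1$ as $\eta\to0$.

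Suppose that $\Theta(\xi_1+u)>\Theta(\xi_1)$ for some small $u\in\mathcal U$. Take $\eta$ small, and a small fixed ball about $\xi_1$ whose mass tends to one. By (6), $e^{-\mathcal A}$ is exponentially larger on the ball of radius $1/N$ about $\xi_1+u$. The integral of $p_N$ over that ball is at least $N^{-C}\sup_{\mathcal B}p_N$. Its mass would exceed one, which is impossible. By Lemma 6, the Hessian is therefore negative definite on $\mathcal U$.

*The estimates.* Write $\xi=\xi(q)+u+v$, where $q=\pi Q$, $u\in\mathcal U$, and $v$ lies in a fixed complement of $\mathcal U$ in $\{\pi Q=0\}$. Let $\Pi$ be the projection onto the range of $Z$, and put
$$y=(y_1,y_2,y_3)=\Big(\sqrt K(q-1),\ \sqrt Nu,\ \tfrac N{\sqrt K}\Pi(\tilde Z+\eta R)\Big).$$
Since $Z$ is injective in $v$, these are coordinates. On $\mathcal B$,
$$N|v|^2\le C(\eta|y_3|^2+K\eta+1),\qquad N|(1-\Pi)\tilde Z|\le C\big(\sqrt N(|u|+|v|)+1\big).$$
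This gives (b). For $\delta$ small, Taylor expansion of (6) at $\xi(q)$ gives, up to an additive constant,
$$c|y|^2-C(1+K\eta)\le\mathcal A\le C|y|^2+C(1+K\eta).$$
The ball $|y|\le1$ has mass at most one, and all norms on polynomials of bounded degree are equivalent. So the density of $y$ on $\mathcal B$ is at most $Ce^{CK\eta-c|y|^2}$. This gives (a).

In the regime of (c), $\sqrt Nv$ tends, for bounded $y$, to a constant that is linear in $\mathcal E$. Up to a constant, $\mathcal A$ then converges locally uniformly to a positive definite quadratic function of $y$. Its Hessian does not depend on $\mathcal E$, and its centre is linear in $\mathcal E$. Along subsequences the normalized polynomials converge. Finally, $\zeta_{\mathcal F}=\mathrm{tr}Z_{\mathcal F}(y_2+\sqrt Nv)$. ∎

*The resolvent.* Put $\Omega_w=\Omega(L(z_0+w/s_N))=\Omega+\mathcal V_w$. Since $\Omega(iL)=i\gamma_5\Omega(L)$, both $\mathcal V_w$ and its first derivatives are admissible, uniformly on discs. Put $G_w=(\eta+\Omega_w)^{-1}$. Its symmetric part is $\eta|G_w|^2$, and we call its antisymmetric part $G_w^a$. With $\partial$ the derivative in $\mathrm{Re}\,w$, differentiation gives
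$$\kappa(w):=\eta^2\big\||G_w|\,\partial\mathcal V_w\,|G_w|\big\|_2^2=\Delta_w\log\det(\eta^2+L^\dagger L).\tag7$$

**Proposition 8.** *In the double limit, in probability:*

*(a) $\mathrm{tr}_NG_w\to1+R$ and $\pi\,\mathrm{tr}_N\mathcal F\eta|G_w|^2\to\langle\mathcal F\rangle$, for each $w$ and each real pencil $\mathcal F$.*

*(b) $\eta N^{-1/2}\||G_w|\mathcal F|G_{w'}|\|_2$ is bounded, for each $w,w'$, if $\langle\mathcal F\rangle=0$.*

*(c) The integral of $\kappa^2+|\mathrm{tr}_NG_w|^2$ over any disc is bounded.*

*The same holds for the minor obtained by deleting the first row and column of every $X_j$.*

*Proof.* Let $\bar\xi(w)=\mathbb E_b\xi=(\mathrm{tr}_N\eta|G_w|^2,\mathrm{tr}_NX_j\eta|G_w|^2)$. On the event $\mathcal B_w=\{|\bar\xi-\xi_1|\le\delta/4\}$, the conditional variances of $\xi$ and $\tilde Z/\eta$ are $O(1/K)$. Also $\mathbb E_b\tilde Z/\eta=-\mathrm{tr}_NG_w^a$.

First take $w=0$. For small $\epsilon$, and $\eta,1/K$ small enough, Proposition 7 gives
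$$\mathbb P(\epsilon\le|\bar\xi-\xi_1|\le\delta/4)\le Ce^{-c\epsilon^2K}.$$
On $\mathcal B_0$ we have $|\eta\partial_\eta\bar\xi|\le C$. Start from a fixed small $\eta$, where $\bar\xi$ is close to $\xi_1$. Descend along a geometric sequence with ratio close to one, and sum the failure probabilities. This gives $\bar\xi(0)\to\xi_1$.

For the minor, the coefficients change by $O(1/N)$. By the resolvent identity, this changes $\bar\xi(0)$ by $O(1/K)$.

Next apply Proposition 7 to $\Omega\oplus\Omega$ with perturbation $\mathcal V_w\oplus\mathcal V_{w'}$, taking the smaller of the two values of $\delta$. Place $\mathcal F$ in an off-diagonal block. Then $\zeta$ is a Gaussian bilinear form whose Hilbert–Schmidt norm is the quantity in (b). By the Paley–Zygmund inequality, this quantity has Gaussian tails on $\mathcal B_w\cap\mathcal B_{w'}$. Hence $\mathbb E\kappa(w)^21_{\mathcal B_w}\le C$.

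Differentiating $\eta|G_w|^2$ and using the Cauchy–Schwarz inequality gives $|\nabla\bar\xi|\le C\sqrt{\kappa/K}$ on $\mathcal B_w$. So the gradient of $\min(|\bar\xi-\xi_1|,\delta/4)$ tends to zero in $L^4$ of the disc. By Morrey's inequality, $\bar\xi\to\xi_1$ uniformly on the disc. All claims now follow from Proposition 7(a,b). ∎

*The effective perturbation.* Let $\Gamma:\mathbb R^{Dm}\to\mathbb R^{DN}$ be an independent Gaussian map commuting with $\mathcal C$. In each isotypic component it has i.i.d. real, complex or quaternionic entries, normalized by $\mathbb E\Gamma^T\Gamma=N$. Its law is invariant under $\mathbf G_N\times\mathbf G_m$, and $\mathbb E\Gamma^TT\Gamma=\pi(\mathrm{Tr}_NT)\otimes1_m$. We call it a *standard frame* of level $m$.

With $G=G_0$, define a formal series in real $w$ by
$$\mathcal J(w)=\eta|G|\,\mathcal V_w(1+G^a\mathcal V_w)^{-1}|G|.$$

**Proposition 9.** *In the double limit, the coefficients of $\Gamma^T\mathcal J(w)\Gamma$ converge jointly in law to those of*
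$$\mathcal W_m(w)=\Omega(w\sqrt m\,W+w^2\gamma)\quad\text{or}\quad\mathcal W_m(w)=\Omega(w\gamma),$$
*according as the drift vanishes or not. Here $W$, taken at size $m$, and $\gamma$ are as in a flat model. In the second case $\Omega(\gamma)$ is the drift.*

*Proof. First order.* Let $\langle\mathcal F\rangle=0$ and $J=\eta N^{-1/2}|G|\mathcal F|G|$. We claim that
$$\|J\|\to0,\qquad\|J\|_2^2\to\sigma^2,\qquad\mathrm{Tr}J\to0,\tag8$$
with $\sigma$ deterministic.

Apply Proposition 7(c) to $\Omega\oplus\Omega$ and $\zeta_{12}=b_1^TJb_2$. Given $X$ and $b_2$, this variable is Gaussian with variance $s=|Jb_2|^2$. So any limit law of $s$ satisfies $\mathbb Ee^{-x(s-\sigma^2)}=p(x)$ for $x\ge0$, with $p$ a polynomial. Polynomial growth forces $s\ge\sigma^2$. Then $p$ is bounded, so $p=1$ and $s=\sigma^2$. A weighted sum of squared Gaussians tends to a constant only if its largest weight tends to zero. This proves the first two claims in (8).

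For the trace we may take $\mathcal F$ symmetric. Consider the limiting Gaussian law of Proposition 7, without its polynomial factor. It is invariant under orthogonal mixing of the two copies. Its two diagonal blocks are independent, since $\Psi$ is additive on block diagonal tuples. Under it, $\zeta_{11}=b_1^TJb_1$ therefore has variance $2\sigma^2$.

On the other hand, $\zeta_{11}-\mathrm{Tr}J$ is asymptotically $N(0,2\sigma^2)$ and independent of $X$. So any limit law of $\mathrm{Tr}J$ has a polynomial characteristic function. It is thus $\delta_0$, and (8) is proved.

Suppose the drift vanishes, and take $\mathcal F=\beta\,\Omega(L'(z_0))\beta'$. Apply (8), polarization, and the central limit theorem for Gaussian quadratic forms. The first coefficient of $\Gamma^T\mathcal J\Gamma$ then converges to a centred invariant Gaussian matrix. Its covariance involves the level indices only through $\delta_{ik}\delta_{jl}$ and $\delta_{il}\delta_{jk}$. So it equals $\sqrt m\,\Omega(W)$ for a Gaussian pencil $W$.

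If $W=0$, then $\sigma=0$ for $\mathcal F=\Omega(L'(z_0))$. The linear form $\zeta_{12}$ then vanishes on $\ker Z$, so it factors through $Z$. This means $\mathcal F=P\Omega+\Omega P'$. Taking the complex-linear part of the upper right block gives $L'(z_0)=pL+Lp'$.

*Higher orders.* Let $k\ge2$, let $\langle\mathcal E_i\rangle=0$, and let each $G_{(i)}$ be $G$ or $G^T$. Put
$$T=\eta N^{-k/2}\,G^T\mathcal E_kG_{(k)}\mathcal E_{k-1}\cdots G_{(2)}\mathcal E_1G.$$
We show by induction that $\|T\|_2\to0$, and that $\mathrm{Tr}T$ tends to a constant which is zero for $k\ge3$.

Take the direct sum of the pencils $\pm\Omega$ with resolvents $G_{(0)}=G_{(1)}=G,G_{(2)},\dots,G_{(k)}$. Let $\mathcal V$ have the block $-tN^{-1/2}\mathcal E_i$ in position $(i+1,i)$, for $1\le i<k$. It is admissible, being strictly triangular. By induction it changes $\Phi$ by $O(K^{-1/2})$ in norm, so $\mathbb P(\mathcal B)\to1$. Now
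$$\sqrt N\langle\Phi_1,\mathcal E_k\Phi_k\rangle=t^{k-1}b_1^TTb_1+(\text{terms linear in }b_2,\dots,b_k).$$
Average over a change of sign of $b_2,\dots,b_k$. By Proposition 7(c), the limit laws of $t^{k-1}b_1^TTb_1-t\mathsf m$ are tight uniformly in $t$, for some constant $\mathsf m$. Letting $t\to\infty$ gives $b_1^TTb_1\to\mathsf m\,\delta_{k2}$. The same argument with $\Phi_0$ in place of $\Phi_1$ shows that $b_0^TTb_1$ tends to a constant. That constant is zero by symmetry. The claim follows.

*Terms of order $1/N$.* Cut any remaining term of $\mathcal J$ at its $l\ge1$ factors of size $O(1/N)$. It becomes $K^{-l}$ times a product of $l+1$ segments and bounded matrices. A segment made of one resolvent has operator norm at most $1$ and Hilbert–Schmidt norm $O(\sqrt K)$. Any other segment has bounded Hilbert–Schmidt norm. So the trace norm of the term tends to zero, unless the term is $\eta N^{-1}|G|\mathcal F|G|$. That term contributes $\langle\mathcal F\rangle$, by Proposition 8(a).

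Since $2G^a=G-G^T$, we have accounted for every coefficient of $\mathcal J$. ∎

## 5. Adding one row.

Put $A(w)=(N\Omega_w)^{-1}$. A *frame* of level $m$ is a map $B=\sum_\nu c_\nu\otimes x_\nu$. Here the $x_\nu\in\mathbb R^N$ are independent standard Gaussian vectors, and the $c_\nu:\mathbb R^{Dm}\to\mathbb R^D$ commute with $\mathcal C$ and satisfy $\sum c_\nu^Tc_\nu=1$. The standard frame is an example. Define
$$\Xi^B(w)=B^TA(w)B-\sum c_\nu^TRc_\nu.$$
We regard its graph as a point in the Grassmannian of $\mathbb R^{Dm}\oplus\mathbb R^{Dm}$.

**Lemma 10.** *Suppose that $\|A(w_i)\|$ is tight for $i=1,\dots,p$, or that $p=1$ and $w_1=0$. Then the joint law of the graphs of the $\Xi^B(w_i)$ is asymptotically independent of the choice of frame. In the first case the $c_\nu$ may also be changed by $o(1)$, depending on $i$.*

*Proof.* Write $A=G^a/N+\eta^2A|G|^2$ at each $w_i$, and use Proposition 8(a). In the double limit the first term cancels the centring. In the second term, the singular values of $\Omega_{w_i}$ above $K'/N$ contribute $O(K/K')$ in trace norm. There remain $O(K')$ singular vectors.

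View two such vectors $u,v$ as $D\times N$ matrices. By Proposition 8(b), applied to constant matrices orthogonal to $\mathcal C$, we have $uv^T-\pi(uv^T)=O(K'/\sqrt N)$. The covariance of $B^Tu$ and $B^Tv$ is therefore
$$\sum c_\nu^Tuv^Tc_\nu=\pi(uv^T)\otimes1_m+o(1),$$
whatever the frame. This settles the first case.

In the second case the vectors span a $\mathcal C$-invariant space. The restriction of $B^T$ to it is Gaussian, and asymptotically nondegenerate among maps commuting with $\mathcal C$. Its laws for two frames are thus close in total variation. Finally, adding a small matrix moves all graphs by a uniformly small amount. ∎

Let $\mathbf U_m$ be the group of orthogonal matrices $\begin{pmatrix}u&v\\v&u\end{pmatrix}$ of size $2Dm$, where $u$ commutes with $\mathcal C$ and $v$ is twisted. It is a product of orthogonal, unitary and symplectic groups, and it contains $\mathbf G_m$. Let $\mathbf U_m'$ be the normal subgroup generated by $\mathbf G_m$ and all commutators.

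For $C\in\Omega(\mathbb V_m)$ put $s=(1-C^2)^{-1/2}$ and $k_C=\begin{pmatrix}s&Cs\\Cs&s\end{pmatrix}\in\mathbf U_m$. It maps the graph of $0$ to the graph of $C$.

By the tenfold way [3], $\mathbb V_m$ is a product of spaces from the table. The closure $\mathcal O_m$ of the set of these graphs is the product of the corresponding compact symmetric spaces. The group $\mathbf U_m'$ is transitive on each factor, except for the Hermitian, real symmetric and quaternionic Hermitian ones. The Cayley transform identifies these three with Dyson's circular ensembles. On them the orbits are the level sets of the determinant, understood as the quaternion determinant in the last case.

**Proposition 11.** *The processes $\mu_N$ are tight. Along subsequences, the arrays $\Xi^\Gamma$ of all levels converge jointly with $\mu_N$. The limits $\Xi_m(w)$ have meromorphic lower left block, with no pole at $0$. For $m\ge3$, the law of the curve $w\mapsto\mathrm{graph}\,\Xi_m(w)$ is $\mathbf U_m'$-invariant. The graph of $\Xi_m(0)$ has the invariant law on $\mathcal O_m$.*

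*Proof. One step.* By orthogonal invariance, the centred corner of $\Omega_w^{-1}$ on the first $m$ indices is an array $\Xi^B$, up to a linear map tending to the identity.

Remove the first index. Asymptotically, the corner of $\Omega_w$ is $\omega$ and the rest of its first column is $N^{-1/2}\sum\omega_j\otimes x_j$. Give the minor the frame formed by $\sum\omega_j\varrho^{-1/2}\iota\otimes x_j$ and the other $m-1$ coordinate vectors. By block inversion and (4), the graph for the full matrix is asymptotically $\vartheta$ times the graph for the minor. Here $\vartheta$ is the identity on the last $m-1$ indices, and on the first it is
$$\begin{pmatrix}\varrho^{1/2}R\iota&-\varrho^{1/2}\iota\\-\varrho^{1/2}\iota&\varrho^{1/2}R\iota\end{pmatrix}.$$
By (4), $\vartheta\in\mathbf U_m$.

Whenever Lemma 10 applies, both limit laws are $\mathbf G_m$-invariant, because this holds exactly for standard frames. So the law for the full matrix is invariant under both $\mathbf G_m$ and $\vartheta\mathbf G_m\vartheta^{-1}$.

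Let $x$ commute with $\mathcal C$, and conjugate the generator $x\otimes e_{12}-x^T\otimes e_{21}$ by $\vartheta$. This replaces $x$ by $\vartheta x$, whose twisted part $-\varrho^{1/2}\iota x$ is arbitrary. We thus obtain all generators of $\mathbf U_m$ that are off-diagonal in the level index. They generate the commutator subgroup. Hence both laws are $\mathbf U_m'$-invariant.

*Tightness.* Apply this first at the single point $w=0$. In each orbit, the subspaces that are not graphs form a proper analytic subset. So $\Xi^\Gamma(0)$ is tight. By the Paley–Zygmund inequality, so is $\|A(0)\|_2$.

Now take $\eta=1/N$ in (7). The resulting $\kappa$ is at most $K^2$ times its value at $\eta=K/N$, so it is tight in $L^2$ of any disc. Solve $\Delta g_N=\kappa$ on the disc with zero boundary values. Then $g_N\le0$, and $g_N$ is tight in the uniform norm. By (7), we can multiply $\det L$ by a nonvanishing holomorphic function to obtain $F_N$ with
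$$\log|F_N|^2=g_N-\ell_N,\qquad\ell_N(w)=\tfrac14\log\det(1-A(w)^2).\tag9$$
In particular $|F_N|^2(1+\frac14\|A\|_2^2)\le1$, and $1/F_N(0)$ is tight. So $F_N$ is tight with nonzero limits, and $\mu_N$ is tight by Hurwitz's theorem.

Also $|\mathrm{Tr}_NA|\le C|\mathrm{tr}_NG_w|+CK\|A\|_2^2$. By Proposition 8(c), $F_N^2$ times the lower left block of $\Xi^\Gamma$ is a tight holomorphic function. All this holds for the minor too. Along a convergent subsequence, $\|A(w)\|$ is tight for all but countably many $w$. The first step now gives invariance of the whole curve.

*The determinant.* It remains to treat a circular factor. Let $S_r$ be the Cayley transform of its $r\times r$ corner, and let $u$ be the last diagonal entry of $S_r$. Cramer's rule gives
$$\det S_{r-1}=\det S_r\cdot\frac{1+\bar u}{1+u}.$$
Given $\det S_r$ and the other factors, $u$ has its law in the circular ensemble. That law is rotation invariant, with $\mathbb E|u|^2\asymp1/r$ and $\mathbb E|u|^4=O(r^{-2})$. For an integer $k\ne0$, the $k$-th power of the fraction thus has mean $1-k^2\mathbb E|u|^2+O(r^{-2})$. The product of these means over $r$ is zero. Hence all nontrivial joint Fourier coefficients of the determinants vanish. ∎

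## 6. Reconstruction of the spectrum.

Fix a subsequential limit. For a series $\Xi(w)$ with antisymmetric constant term $C$, put $s=(1-C^2)^{-1/2}$. Define $P=\mathsf P[\Xi]$ by
$$\Xi-C=s^{-1}P(1+CP)^{-1}s^{-1}.\tag{10}$$
Equivalently, $P=s(\Xi-C)\big(1-Cs^2(\Xi-C)\big)^{-1}s$.

Take $\Xi=\Xi_m$, and write $P=\sum w^kP_k$. Then $\mathrm{graph}\,\Xi=k_C\,\mathrm{graph}\,P$. Since $k_C\mathbf G_mk_C^{-1}\subset\mathbf U_m'$, the conditional law of $P$ given $C$ is $\mathbf G_m$-invariant.

For a matrix $T$ on $\mathbb R^{Dm}$, put $\|T\|_\star=\|T\|_2+|\pi\mathrm{Tr}_mT|$. This is comparable to the $L^2$ norm of $\Gamma'^TT\Gamma'$, for a standard frame $\Gamma'$ of fixed level at least two. By the Paley–Zygmund inequality, $\|T\|_\star$ is tight, or tends to zero, exactly when that array does.

If $u$ is Haar distributed in $\mathbf G_m$, then for large $m$
$$\mathbb E\Big|\mathrm{Tr}\prod_{i=1}^lC_i\,uT_iu^T\Big|^2\le c_l\prod_{i=1}^l\|C_i/m\|_\star^2\,\|T_i\|_\star^2.\tag{11}$$
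Indeed, $\mathbf G_m$ is a product of classical groups of ranks proportional to $m$. The Weingarten formula [17] writes the left side as a bounded sum over pairs of pairings, with coefficients $O(m^{-2l})$. Each term is a product of traces of words in the $C_i,C_i^T,\mathcal C$ and of words in the $T_i,T_i^T,\mathcal C$. Each such trace is bounded by a constant times the product of the $\star$-norms of its letters.

**Lemma 12.** *Fix $m_0$. As $m\to\infty$, the conditional law given $C$ of the level $m_0$ corner of $mP(w)$ converges in probability, coefficientwise, to the law of $\iota^T\mathcal W_{m_0}(w)\iota$.*

*Proof.* Put $t=K/m$ and $O=|\Omega|\Omega^{-1}$. Substitution in (10) gives
$$\mathsf P[KA]=O^T\mathcal JO,\qquad\mathsf P[t\Xi]=\mathsf d\,P(1+\mathsf fP)^{-1}\mathsf d,\tag{12}$$
where
$$\mathsf d^2=\frac{t(1-C^2)}{1-t^2C^2},\qquad\mathsf f=\frac{(1-t^2)C}{1-t^2C^2}.$$
Let $\Gamma'$ be a standard frame of level $m_0$ in $\mathbb R^{Dm}$. We claim that, as $m\to\infty$ and then $K\to\infty$,
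$$\Gamma'^T\mathsf P[t\Xi]\Gamma'\Rightarrow\iota^T\mathcal W_{m_0}\iota,\qquad\Gamma'^T\mathsf d^2\Gamma'/m\to1,\qquad\|\mathsf f/m\|_\star\to0.\tag{13}$$

By Proposition 8(a), each $A(w)$ is close in Hilbert–Schmidt norm to a matrix of bounded rank. By (9), $\|A\|_2$ is bounded on a small disc with high probability. Taking finite differences, each Taylor coefficient of $A$ is also close to bounded rank.

Up to negligible errors, each of $\mathsf P[t\Xi]$, $\mathsf d^2/m$ and $\mathsf f/m$ is a linear term in the coefficients of $t\Xi$ plus a remainder. The remainder is locally Lipschitz from the Hilbert–Schmidt norm to the trace norm, uniformly in the dimension. In it we may drop the centring and use the bounded rank approximations, since
$$\mathbb E\|\Gamma^TT\Gamma/m\|_2^2\le C\|T\|_2^2+C|\pi\mathrm{Tr}_NT|^2/m.$$
On a subspace of bounded dimension, $\Gamma^T/\sqrt m$ is asymptotically isometric. Also $\Gamma\Gamma'/\sqrt m$ is a standard frame times a matrix tending to $1$.

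As $N\to\infty$ and then $m\to\infty$, the three arrays are therefore those of $O^T\mathcal JO$, of $\eta|G|^2/N$, and of $G^a/N$ with its centring. The matrix $O$ is twisted and orthogonal, so $O\Gamma$ has the law of $\Gamma\iota$. Propositions 8 and 9 now give (13).

We proceed by induction on $k$, assuming that $\|P_j\|_\star$ is tight for $j<k$. By (11) and (13), the terms containing $\mathsf f$ in the $k$-th coefficient of (12) are negligible. The map $\mathsf d\Gamma'/\sqrt m$ commutes with $\mathcal C$ and is asymptotically isometric. By conditional invariance, $\Gamma'^T\mathsf dP\mathsf d\Gamma'$ has the law of the corner of $mP$, up to a congruence tending to the identity.

The law of that corner does not depend on $K$. So its first $k$ coefficients converge as claimed, without conditioning. In particular $\|P_k\|_\star$ is tight, which continues the induction.

Finally, disjoint corners have the same conditional law given $C$, and they are independent in the limit. The law of large numbers over such corners gives the conditional statement. ∎

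*Proof of Theorem 1.* Fix an entry of the array. By (10), at any level $m$ each of its Taylor coefficients of positive order is a signed sum of terms
$$\mathrm{Tr}\,C_0P_{k_1}CP_{k_2}\cdots CP_{k_l},\qquad C_0=s^{-1}e\,e'^Ts^{-1},$$
with $e,e'$ coordinate vectors. The matrix $C_0/m$ has rank one and tight norm.

The difference $(C-\mathsf f)/m$ is, up to a negligible term, cubic in $tC$ near zero, and $\|tC\|_2$ is tight. So this difference is close in trace norm to a matrix of bounded rank. By (11) and (13), we may replace $C/m$ by a bounded rank matrix determined by $C$, with arbitrarily small error.

What remains is a polynomial, with tight coefficients, in the compression of $mP$ to a $\mathcal C$-invariant subspace of bounded dimension determined by $C$. The law of $C$ is given by Proposition 11. The conditional law of the compression is given asymptotically by Lemma 12. Hence the joint law of the functions $\Xi_m$ depends only on $\mathcal C$ and $\mathcal W$.

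Next pass to the limit in (9), obtaining $\log|F|^2=g-\ell$ with $g$ continuous. The limit of $\mu_N$ is read off from the logarithmic singularities of $\ell$. For all but countably many $w$, the bounded rank approximation gives
$$\ell(w)=\lim_{m\to\infty}\tfrac14\log\det\big(1-\Xi_m(w)^2/m^2\big)\quad\text{in probability}.$$
So $\mu_N$ converges, and its limit depends only on $\mathcal C$ and $\mathcal W$.

It remains to find a flat model with the same data. The standard Gaussian element of $\mathbb V_N$ is a pencil. Since $\mathbb V_N$ contains all values of $L(z_0)$, this pencil satisfies (S1) and has algebra $\mathcal C$. Its matrix $\mathcal S[1]$ commutes with $\mathbf G_1$ and $\mathcal C$, and is orthogonal to $\mathcal C_-$. It is thus a positive element of $\mathcal C_+$, central in $\mathcal C$. Dividing by its square root gives $H$, which is standard with $R=0$.

In case (b), the family $H+z\gamma$ has the required drift. In case (a), the family $H+zW+z^2\gamma'$ has no drift. The map $\sqrt{\eta/N}|G|\Gamma$ is asymptotically isometric and independent of $W$. By invariance, Proposition 9 therefore returns the same $W$. It returns $\gamma'$ plus a fixed invariant matrix as second coefficient, so $\gamma'$ can be chosen to match. ∎

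## 7. Explicit forms of the laws.

*Proof of Theorem 3.* Split an element of $\mathcal C$ into complex-linear and antilinear blocks. For each block $\beta$, minimality makes $\beta^T\beta$ scalar on its domain. So every nonzero homomorphism between $L,\bar L,L^T,L^\dagger$ is proportional to a unitary equivalence, unique up to a scalar. Any two of the three equivalences imply the third.

Apply each equivalence twice and use minimality.

- If $L^T=uLv$, then $uL$ is symmetric or antisymmetric.
- If $\bar L=uLv$, then $\bar uu=v\bar v=\pm1$, and $L$ can be made real or quaternionic.
- If $L^\dagger=uLv$, then a multiple of $uL$ is Hermitian.
- If $L$ is Hermitian and $\bar L=uLv$, then $v=\pm u^\dagger$ and $\bar uu=\pm1$. This gives four cases.

These are the ten rows. The group $\mathbf G_N$ acts in the first row by left and right unitary multiplication, and in the next two by unitary congruence. It acts in the next two by left and right orthogonal or symplectic multiplication. In the last five it acts by unitary, orthogonal or symplectic conjugation.

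Only the last five actions have nonzero fixed matrices, namely the scalars. Modulo scalars, $\mathbb V$ and $\mathbb V'$ are irreducible and inequivalent. In the first three rows they are of complex type, and each carries one variance. In the other rows they are of real type and occur twice, as $\mathbb V\oplus i\mathbb V$ and $\mathbb V'\oplus i\mathbb V'$. Each then carries a real $2\times2$ covariance matrix. The scalar component has no separate variance, because disjoint corners of a pencil are independent. This gives the form of $W$ and the counts. In case (b) the zeros are the eigenvalues of $-H/\gamma$. ∎

*The place of the 38 classes.* A Gaussian ensemble of [1] without type P symmetry has the form $h=\Lambda H$. Here $H$ is as in the table, and $\Lambda^{-1}$ is a unitary element of $\mathbb V$ or $\mathbb V'$. At the origin take $L(z)=H-z\Lambda^{-1}$. By Proposition 9, $W$ lies in the same space as $\Lambda^{-1}$. The ten choices $W\in\mathbb V$ and the six choices $W\in\mathbb V'$ account for the sixteen such classes. Their Hermitian realizations have drift and fall under case (b).

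The other 22 classes are not minimal at the origin in our sense. With equal blocks they satisfy $\omega=0$ and, after scaling, $\mathcal S[1]=1$. When they are invertible they are therefore standard, by the argument for (S2) in Section 3, and Theorem 1 applies.

The remaining parameter values arise when the family breaks a symmetry that holds at $z_0$ alone, or when the quadratic term $\gamma$ is present. Theorem 4 is an instance of the first mechanism.

*Proof of Theorem 4.* Take $L(z)=H-z\,\mathrm{diag}(e^{-i\theta},e^{i\theta})$. At $0$ it belongs to the real row. The left and right singular vectors of $H$ are independent Haar frames. By Proposition 9, the entries of $W$ are therefore, up to scale, independent copies of $g=g_1\cos\theta+ig_2\sin\theta$, with $g_1,g_2$ independent standard real Gaussians.

Consider this flat model at size $N$. Let $s_1\le s_2\le\cdots$ be the singular values of $NH$, and put $T=\sum_{k\ge2}s_k^{-2}$. The rescaled zeros are those of
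$$F(w)=s_1\sum_{I}w^{|I|}\det(g_{ij})_{i,j\in I}\prod_{k\in I}s_k^{-1}.$$
Given $H$, the terms are orthogonal, as in [10], and each minor has second moment $|I|!$. Hence, for $|w|^2T\le\frac12$,
$$\mathbb E\big[|F(w)-s_1-wg_{11}|^2\,\big|\,H\big]\le C(s_1^2+|w|^2)|w|^2T.\tag{14}$$

Given $s_2,s_3,\dots$, the density of $s_1$ on $[0,s_2]$ is $\varphi\,e^{-s^2/2N}\prod_{k\ge2}(1-s^2/s_k^2)$, where $1/s_2\le\varphi\le C\sqrt{1+T}$. Szarek [18] proved that $\mathbb P(s_k\le tk)\le(Ct)^{k^2}$ and $\mathbb P(s_2\le C)\ge c$. Thus $\mathbb ET\le C$ and $\mathbb E\varphi\asymp1$.

Let $S$ be a sector of the unit disc whose sides are not real. By (14), the probability of a zero in $|w|\le\epsilon$ with $s_1>t\epsilon$ is $O(\epsilon/t+\epsilon^2)$. On $s_1\le t\epsilon$, (14) and Rouché's theorem locate the zero at $-s_1/g_{11}+o(\epsilon)$, with conditional probability tending to one. Letting $\epsilon\to0$ and then $t\to\infty$, we obtain, uniformly in $N$,
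$$\mathbb P(F\text{ has a zero in }\epsilon S)=\epsilon\,\mathbb E\varphi\;\Big(\mathbb E\big[|g|;\ \arg(-1/g)\in\arg S\big]+o(1)\Big).$$

So in the limit process, the argument $\phi$ of a point very close to the origin has density proportional to
$$\Big(\frac{\cos^2\phi}{\cos^2\theta}+\frac{\sin^2\phi}{\sin^2\theta}\Big)^{-3/2}.$$
For $\theta=0$ this law is replaced by two atoms. For $\theta>0$ the ratio of the minimum of the density to its maximum is $\tan^3\theta$. Rotations, reflections and dilations do not change this ratio. ∎
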